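# Sublogarithmic Approximation of the Shortest Path Improvement Problem with Polynomial Integer Distances on Networks of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract:** On general networks with $n$ vertices, the shortest path improvement problem under the sum-type Hamming distance is NP-hard to approximate within a small constant times $\log n$. We show that much better ratios are possible on directed or undirected networks of any fixed treewidth. For integer lengths and polynomially bounded distance bounds, a deterministic polynomial-time algorithm meets every bound exactly and has ratio $O((\log\log n)^3)$. The ratio improves to $O(\log\log n)$ if the bounds are at most $2^{(\log n)^{1-\gamma}}$ for a fixed $\gamma>0$. This case includes Directed Steiner Forest. For arbitrary rational lengths we obtain ratio $O((\log\log n)^3)$ if the bounds may be exceeded by a factor $1+\eta$, and ratio $O(\log n\log\log n)$ if they may not. The main tool is a rounding theorem that turns a random set of edge improvements into one inexpensive set whose distances the random set rarely beats.

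**Key words:** *shortest path improvement problem, Hamming distance, treewidth, approximation algorithm, pairwise spanner, directed Steiner forest*

**Mathematics Subject Classification:** *68W25, 68Q25, 90B10*

## 1 Introduction

A network improvement problem asks which links of an existing network should be upgraded so that a required level of service is reached at least cost. When the service is measured by travel times and each upgrade has a fixed price, we obtain the shortest path improvement problem under the Hamming distance (**SPIH**).

Zhang, Zhang and Qi [23] proved that this problem is strongly NP-hard, and NP-hard even on a chain. Algorithms for unit costs on special trees were given in [20, 21]. Zhang, Guan, Wang, He and Sackey [22] proved a logarithmic lower bound on the approximation ratio, unless P = NP. Their bound already holds with unit lengths, unit costs and all distance bounds equal to 2. They asked which guarantees can be achieved and which special cases are tractable. In this paper we show that their lower bound does not extend to any class of networks of bounded treewidth. Such classes include series-parallel networks and planar networks with a bounded number of layers.

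The problem is defined as follows. Let $G=(V,E,w,l,c)$ be a directed or undirected network without parallel edges, and let $n=|V|$. Each edge $e$ has a length $w_e$, a lower bound $l_e$ with $0\le l_e\le w_e$, and a cost $c_e\ge0$. We are given source-terminal pairs $(f_k,t_k)$ with bounds $d_k$, $k=1,\dots,r$. Under the Hamming distance any change of $w_e$ costs $c_e$, so a changed edge may as well receive length $l_e$. For $S\subseteq E$, let $\operatorname{dist}_S(u,v)$ be the distance from $u$ to $v$ when the edges in $S$ have length $l$ and the others have length $w$. The **SPIH** problem is

$$
\min\Big\{c(S)=\sum_{e\in S}c_e\ :\ S\subseteq E,\ \ \operatorname{dist}_S(f_k,t_k)\le d_k\ \ (k=1,\dots,r)\Big\}.\tag{1.1}
$$

We assume that $S=E$ is feasible. We write OPT for the optimal value, $|I|$ for the input size, $D=\max_k d_k$, and $\tau\ge1$ for the treewidth of the underlying undirected graph. Logarithms are to base 2, and $n\ge16$.

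If every $w_e$ exceeds $D$, then (1.1) is the pairwise weighted spanner problem, a form of length-constrained Steiner forest. If $G$ is directed, $w=1$, $l=0$ and $D=0$, it is Directed Steiner Forest. Dodis and Khanna [12] showed that the latter has no $2^{\log^{1-\varepsilon}n}$-approximation on general digraphs unless NP has quasi-polynomial-time algorithms. For pairwise weighted spanners with polynomially bounded integer lengths, Grigorescu, Kumar and Lin [13], building on [11], obtained ratios $\tilde O(n^{4/5+\varepsilon})$ and $\tilde O(r^{1/2+\varepsilon})$.

Better results are known for restricted networks. On planar digraphs, Chekuri and Jain obtained ratio $O(\log^6r)$ without distance bounds [9], and the same ratio with a common bound that may be exceeded by a factor $O(\log r)$ [10]. Smaller violations on planar networks are studied in [16]. Undirected Steiner Forest without distance bounds has an approximation scheme on graphs of bounded treewidth [2]. On a tree, (1.1) is a column-restricted covering program of the kind studied in [5, 8], but this description is lost once a pair has several routes. We know of no earlier algorithm with ratio $o(\log n)$ for every fixed treewidth, even for Directed Steiner Forest.

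Our results for fixed $\tau$ and fixed $\gamma,\eta\in(0,1)$ are listed below. All the algorithms are deterministic and allow arbitrary nonnegative rational costs.

| Lengths and bounds | Bounds are met | Ratio | Time |
|---|---|---|---|
| integers, $D\le n^{O(1)}$ | exactly | $O((\log\log n)^3)$ | polynomial |
| integers, $D\le2^{(\log n)^{1-\gamma}}$ | exactly | $O(\log\log n)$ | polynomial |
| integers, $D\le n^{O(1)}$ | exactly | $O(\log\log n)$ | $2^{O((\log n)^{1+\gamma})}$ times a polynomial |
| rational | within $1+\eta$ | $O((\log\log n)^3)$ | polynomial |
| rational | exactly | $O(\log n\log\log n)$ | polynomial |

The usual way to round a distribution over partial solutions is to take the union of $\Theta(\log r)$ samples. We take only $O(\log\log n)$ samples' worth of edges and then repair the failures. A repair buys only the part of a sample that lies in one subtree of a tree decomposition. Outside that subtree, the edges already bought are at least as good as the sample. The total price of all possible repairs is then only polylogarithmic times the mean cost of a sample, which is why so few samples suffice.

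Several ingredients come from earlier work. Oversampling followed by repair is a standard technique for geometric nets and covers [1, 8, 19]. Linear programs derived from dynamic programs go back to [18], and were used with tree decompositions of logarithmic depth in [6, 14]. Shortcutting the levels of such a decomposition was used for sparsest cut in [7], and medians of fractional distances were used for spanners in [11]. The main new ingredient is Theorem 2.8.

The paper is organized as follows. Section 2 proves the rounding theorem. Section 3 gives the approximation algorithm and the main result. Section 4 treats rational lengths. Section 5 shows by an example that the usual path relaxation cannot give our main result, and Section 6 concludes.

## 2 A Rounding Theorem for the SPIH Problem

In this section we first collect some facts on tree decompositions. We then present the rounding algorithm and analyze it. The lengths may be arbitrary nonnegative rationals.

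### 2.1 Tree decompositions and links

A *tree decomposition* of $G$ is a tree whose nodes $x$ carry bags $B_x\subseteq V$, such that both ends of each edge lie in a common bag and the nodes containing any given vertex form a nonempty subtree. Its width is the largest bag size minus one. The treewidth is the least possible width.

**Lemma 2.1** ([3, 4, 17])**.** In time $2^{O(\tau)}n^{O(1)}$ one can find a rooted tree decomposition with $O(n)$ nodes in which each node has at most two children, each bag has at most $b=6\tau+6$ vertices, and the depth is at most $h=O(\log n)$. The constant in the bound on $h$ is absolute.

Indeed, [17] gives width at most $2\tau+1$, and [3, 4] turn a decomposition of width $t$ into a binary one of logarithmic depth and width at most $3t+2$.

We fix such a decomposition, take $h\ge2$, and assign each edge to one node whose bag contains both its ends. A node counts as its own ancestor. We use the following symbols:

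- $\operatorname{dep}(x)$: the depth of node $x$, which is 0 at the root;
- $E_x^0$: the set of edges assigned to $x$, so $|E_x^0|\le b^2$;
- $E_x$: the set of edges assigned to nodes in the subtree of $x$;
- $M_S[Z;U]$: the matrix of distances under $S$ between the vertices of $U$, when only edges of $Z\subseteq E$ may be used.

The definition gives the following property.

**(T)** If a vertex occurs both in a bag inside the subtree of $x$ and in a bag outside it, then it belongs to $B_x$ and to the bag of the parent of $x$.

Note that an end of an edge of $E_x$ occurs in a bag inside this subtree, and an end of an edge of $E\setminus E_x$ occurs in a bag outside it.

**Lemma 2.2.** Let $Z$ be the disjoint union of edge sets $Z_1,\dots,Z_m$. Let $U,U_1,\dots,U_m$ be vertex sets. Suppose that an end of an edge of $Z_i$ belongs to $U_i$ whenever it lies in $U$ or is an end of an edge of $Z\setminus Z_i$. Form a digraph on $U\cup U_1\cup\dots\cup U_m$ with one arc for each entry of each $M_S[Z_i;U_i]$, having that entry as its length. Then the distances between vertices of $U$ in this digraph are the entries of $M_S[Z;U]$.

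*Proof.* Each arc of finite length represents a walk in $Z$ of that length. Conversely, cut a shortest path in $Z$ between vertices of $U$ into maximal subpaths, each within one $Z_i$. By assumption both ends of such a subpath lie in $U_i$. □

**Lemma 2.3.** Let $x_0,\dots,x_q$, $q\ge1$, occur in this order on a path of the tree, with repetitions allowed. Let $f\in B_{x_0}$, $t\in B_{x_q}$ and $\operatorname{dist}_S(f,t)<\infty$. Then there are vertices $u_j\in B_{x_j}$ with $u_0=f$, $u_q=t$ and
$$\operatorname{dist}_S(f,t)=\sum_{j=1}^q\operatorname{dist}_S(u_{j-1},u_j).$$

*Proof.* Take a shortest path, and suppose that $u_{j-1}$ has been chosen on it, where $j<q$. The nodes whose bags meet the subpath from $u_{j-1}$ to $t$ form a subtree. This subtree contains $x_{j-1}$ and $x_q$, and hence $x_j$. Choose $u_j\in B_{x_j}$ on that subpath. □

**Definition 2.4.** A **link** is a pair of nodes $(y,x)$ in which $y$ is an ancestor of $x$. Put $U(y,x)=B_y\cup B_x$. A set $S\subseteq E$ **beats** a set $F\subseteq E$ on $(y,x)$ if $\operatorname{dist}_S(u,v)<\operatorname{dist}_F(u,v)$ for some $u,v\in U(y,x)$.

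If $x$ has parent $z$, the **predecessor** of $(y,x)$ is $(y,z)$ when $y\ne x$, and $(z,z)$ when $y=x$. The link at the root has no predecessor. By convention, no set beats $F$ on this missing predecessor.

If $S$ does not beat $F$ on a link, then it does not beat any superset of $F$ there. The next lemma makes local repairs possible.

**Lemma 2.5.** If $S$ does not beat $F$ on the predecessor of $(y,x)$, then
$$\operatorname{dist}_{F\cup(S\cap E_x)}(u,v)\le\operatorname{dist}_S(u,v)\qquad\text{for all }u,v\in U(y,x).$$

*Proof.* We may assume that the right side is finite. Take a shortest path from $u$ to $v$ under $S$. If all its edges lie in $E_x$, the claim is clear. Otherwise $x$ has a parent $z$. Let $u'$ be the vertex at which the first edge outside $E_x$ starts, and let $v'$ be the vertex at which the last such edge ends.

We claim that $u'$ lies in the vertex set of the predecessor. It is an end of an edge outside $E_x$. If $u'\ne u$, it is also an end of an edge of $E_x$, so $u'\in B_z$ by (T). If $u'=u\in B_x$, then again $u'\in B_z$ by (T). In the remaining case $u'\in B_y\setminus B_x$, so $y\neq x$ and $u'\in U(y,z)$. The same argument applies to $v'$.

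Hence $\operatorname{dist}_F(u',v')\le\operatorname{dist}_S(u',v')$. Replace the part of the path from $u'$ to $v'$ by a shortest path under $F$. The other two parts lie in $E_x$, so the resulting walk proves the inequality. □

### 2.2 The rounding algorithm and its analysis

Let $\mu$ be a probability distribution on subsets of $E$, given as a list of sets with positive rational probabilities. Let $0<\varepsilon\le1/2$ be rational. In this subsection, probabilities and expectations refer to $S\sim\mu$. Put

$$C=\mathbb E\,c(S),\qquad C_x=\mathbb E\,c(S\cap E_x),\qquad P=4b^2,\qquad \alpha=\frac{\varepsilon}{2P},\qquad \delta=\frac{\varepsilon}{2P(h+1)}.$$

Each set $U(y,x)$ has at most $P$ ordered pairs of vertices. Let $\theta(u,v)$ be the least $\lambda\in[0,\infty]$ with $\Pr[\operatorname{dist}_S(u,v)\le\lambda]\ge\alpha$. Then

$$\Pr[\operatorname{dist}_S(u,v)<\theta(u,v)]<\alpha.\tag{2.1}$$

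A *request* consists of a link $(y,x)$ and an ordered pair $u,v\in U(y,x)$. Its *weight* is $PC_x/\delta$. A set $S$ *meets* it if $\operatorname{dist}_S(u,v)\le\theta(u,v)$.

**Algorithm A**

**Input:** The network, the tree decomposition, $\mu$ and $\varepsilon$.

**Step 1:** Put $F\leftarrow\emptyset$ and declare all requests open.

**Step 2:** While the total weight $W$ of the open requests exceeds $C$, do the following. For each listed set $S$, let $W_S$ be the weight of the open requests that it meets. Choose $S$ with $W_S>0$ and $\alpha W c(S)\le CW_S$. Add $S$ to $F$ and close the requests that it meets.

**Step 3:** Scan the links $(y,x)$ in nondecreasing order of $\operatorname{dep}(x)$. If the link has an open request, *repair* it as follows. Let $\mathcal G$ be the family of listed sets that do not beat the current $F$ on the predecessor of $(y,x)$. For each ordered pair $u,v\in U(y,x)$:

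- find the least $\lambda_{uv}\in[0,\infty]$ with $\Pr[S\in\mathcal G,\ \operatorname{dist}_S(u,v)\le\lambda_{uv}]\ge\delta$;
- among the sets in this event, choose one that minimizes $c(S\cap E_x)$, and add $S\cap E_x$ to $F$.

**Step 4:** Output $F$.

**Lemma 2.6.** Step 2 is well defined and adds edges of total cost at most
$$\frac C\alpha\Big(1+\ln\frac{2P^3(h+1)^3}{\varepsilon}\Big).$$

*Proof.* Each node is the lower node of at most $h+1$ links, and each edge lies in at most $h+1$ sets $E_x$. So the initial weight is at most
$$P\cdot\frac P\delta\,(h+1)^2C=\frac{2P^3(h+1)^3}{\varepsilon}\,C.\tag{2.2}$$
If $C=0$, there is no iteration. Assume that $C>0$.

Each request is met with probability at least $\alpha$, so $\mathbb E\,W_S\ge\alpha W>0$. Therefore
$$\sum_{S:\,W_S>0}\mu(S)\big(CW_S-\alpha Wc(S)\big)\ge C\alpha W-\alpha WC=0.$$
The sum is nonempty, so a suitable $S$ exists. No set is chosen twice.

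An iteration that lowers the weight from $W$ to $W'$ costs at most $(C/\alpha)(W-W')/W$. For the last iteration this is at most $C/\alpha$. In every other iteration $W'>C$, and the cost is at most $(C/\alpha)\ln(W/W')$. These logarithms telescope, and (2.2) gives the bound. □

**Lemma 2.7.** Step 3 is well defined and adds edges of total cost at most $C$. At all times after the link $(y,x)$ has been scanned,
$$\Pr[S\text{ beats }F\text{ on }(y,x)]\le\frac\varepsilon2+(\operatorname{dep}(x)+1)P\delta\le\varepsilon.\tag{2.3}$$

*Proof.* The second inequality in (2.3) follows from the choice of $\delta$. We prove the first by induction on $\operatorname{dep}(x)$. Since $F$ only grows, it suffices to prove it just after the scan.

**Case 1:** The link has no open request. Then $\operatorname{dist}_F(u,v)\le\theta(u,v)$ for all $u,v\in U(y,x)$. By (2.1), the probability is at most $P\alpha=\varepsilon/2$.

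**Case 2:** The link is repaired. By induction, or by our convention at the root,
$$\Pr[S\notin\mathcal G]\le\varepsilon/2+\operatorname{dep}(x)P\delta\le1/2.$$
In particular the numbers $\lambda_{uv}$ exist. By Lemma 2.5, after the repair we have $\operatorname{dist}_F(u,v)\le\lambda_{uv}$ for every pair. Thus a set $S\in\mathcal G$ can beat $F$ on $(y,x)$ only if $\operatorname{dist}_S(u,v)<\lambda_{uv}$ for some pair. By the minimality of $\lambda_{uv}$,
$$\Pr[S\in\mathcal G,\ \operatorname{dist}_S(u,v)<\lambda_{uv}]<\delta.$$
Summing over at most $P$ pairs and adding $\Pr[S\notin\mathcal G]$ gives (2.3).

It remains to bound the cost. An event of probability at least $\delta$ contains a set with $c(S\cap E_x)\le C_x/\delta$. So repairing $(y,x)$ costs at most $PC_x/\delta$, which is the weight of one of its open requests. After Step 2 the open requests have total weight at most $C$. □

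The two lemmas give the main result of this section.

**Theorem 2.8.** Algorithm A runs in time polynomial in the size of its input. It returns a set $F$ with
$$c(F)=O\Big(\frac{b^2}{\varepsilon}\log\frac{bh}{\varepsilon}\Big)\,\mathbb E\,c(S)$$
such that $\Pr[S\text{ beats }F\text{ on }(y,x)]\le\varepsilon$ for every link $(y,x)$.

Any two nodes are joined through their lowest common ancestor by two links. So Lemma 2.3 also gives $\Pr[\operatorname{dist}_S(u,v)<\operatorname{dist}_F(u,v)]\le2\varepsilon$ for all $u,v\in V$. For fixed $\tau$ and $\varepsilon$, this is achieved at $O(\log\log n)$ times the mean cost of $S$.

## 3 An Approximation Algorithm for the SPIH Problem

We now construct distributions to which Theorem 2.8 can be applied. A dynamic program that stores the distances from each bag to all its ancestors would be too large. We therefore divide the links into classes and use one distribution for each class.

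### 3.1 Classes of links and a linear relaxation

Fix an integer $s$ with $1\le s\le\log n$, and put $g=\lceil(h+1)^{1/s}\rceil$. For $i=1,\dots,s$, a link $(y,x)$ belongs to **class $i$** if $g^{i-1}$ divides $\operatorname{dep}(y)$ and $\operatorname{dep}(x)-\operatorname{dep}(y)<g^i$. A link may belong to several classes or to none.

Let $Y_i(x)$ be the set of nodes $y$ such that $(y,x)$ belongs to class $i$. If $z$ is the parent of $x$, then
$$|Y_i(x)|\le g,\qquad Y_i(x)\setminus\{x\}\subseteq Y_i(z).\tag{3.1}$$

**Lemma 3.1.** Any two nodes are the ends of a sequence $x_0,\dots,x_q$, with $1\le q\le2s$, that lies in order on the path between them and in which any two consecutive nodes form a link of some class.

*Proof.* If both nodes equal $x$, use the link $(x,x)$ of class 1. Otherwise split the path at the lowest common ancestor. It suffices to divide each link $(y,x)$ into at most $s$ links that belong to classes. Put
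$$j_0=\operatorname{dep}(y),\qquad j_i=\min\{\operatorname{dep}(x),\,g^i\lceil j_0/g^i\rceil\}\ \ (0<i<s),\qquad j_s=\operatorname{dep}(x).$$
This sequence is nondecreasing. If $j_{i-1}<j_i$, then $j_{i-1}<\operatorname{dep}(x)$, so $g^{i-1}$ divides $j_{i-1}$. Also $j_i-j_{i-1}\le j_i-j_0<g^i$, where for $i=s$ we use $h<g^s$. Hence the ancestors of $x$ at depths $j_{i-1}$ and $j_i$ form a link of class $i$. □

We shall use more than one dynamic program, so we state once what is needed from them.

**Definition 3.2.** A **record system** for class $i$ consists of the following data.

1. Each node $x$ has a finite set $\mathcal R_x^i$ of *records*. Each record $R$ has a price $\pi(R)\ge0$.
2. Each node $x$ with parent $z$ has a map $\varphi_x$ defined on $\mathcal R_x^i$ and a map $\psi_x$ defined on $\mathcal R_z^i$. A *labeling* chooses a record $R_x$ at every node so that $\varphi_x(R_x)=\psi_x(R_z)$ always holds. Its price is $\sum_x\pi(R_x)$.
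3. Each labeling determines, in polynomial time, an edge set $S$ whose cost is at most the price of the labeling.
4. For $y\in Y_i(x)$, $R\in\mathcal R_x^i$ and $u,v\in U(y,x)$, there is an *estimate* $\Delta_{R,y}(u,v)\in[0,\infty]$. Every labeling and its set $S$ satisfy $\operatorname{dist}_S(u,v)\le\Delta_{R_x,y}(u,v)$.

Suppose that we have a record system for each class, target bounds $d'_k\ge0$, and a finite set $\Gamma$ of nonnegative rationals containing 0. Write $\lceil\lambda\rceil_\Gamma$ for the least element of $\Gamma\cup\{\infty\}$ that is at least $\lambda$.

For each pair $k$, fix a sequence $x_0,\dots,x_q$ as in Lemma 3.1 with $f_k\in B_{x_0}$ and $t_k\in B_{x_q}$. Let $(y_j,z_j)$ be the link formed by $x_{j-1}$ and $x_j$, and fix a class $i_j$ that contains it. We define an acyclic network $\mathcal N_k$.

- Its states are the triples $(j,u,\lambda)$ with $0\le j\le q$, $u\in B_{x_j}$, $\lambda\in\Gamma$ and $\lambda\le d'_k$.
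- Its source is $(0,f_k,0)$, and its sinks are the states $(q,t_k,\lambda)$.
- For each record $R\in\mathcal R^{i_j}_{z_j}$, layer $j$ has an arc *tagged* $R$ from $(j-1,u,\lambda)$ to $(j,v,\lceil\lambda+\Delta_{R,y_j}(u,v)\rceil_\Gamma)$, whenever both are states.

A choice of one labeling for each class **certifies** pair $k$ if $\mathcal N_k$ has a source-sink path whose arc in each layer $j$ is tagged with the record that labeling $i_j$ chooses at $z_j$.

Our linear program has variables $p_x^i(R)\ge0$ and a flow in each $\mathcal N_k$. It minimizes $\sum_{i,x,R}\pi(R)p_x^i(R)$ subject to the constraints below. For all $i$ and $x$, and for every value $J$ when $x$ has a parent $z$,
$$\sum_Rp_x^i(R)=1,\qquad\sum_{R:\,\varphi_x(R)=J}p_x^i(R)=\sum_{R:\,\psi_x(R)=J}p_z^i(R).\tag{3.2}$$
For each $k$, one unit flows from the source of $\mathcal N_k$ to its sinks, and for all $j$ and $R$,
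$$\text{total flow on the arcs of layer }j\text{ tagged }R\ \le\ p^{i_j}_{z_j}(R).\tag{3.3}$$

**Algorithm B**

**Input:** The instance, the record systems, $\Gamma$ and the bounds $d'_k$.

**Step 1:** Solve the linear program.

**Step 2:** For each $i$, write $p^i$ as a convex combination of incidence vectors of labelings. Let $\mu_i$ be the resulting distribution on edge sets.

**Step 3:** For each $i$, apply Algorithm A to $\mu_i$ with $\varepsilon=1/(2s+1)$, obtaining $F_i$.

**Step 4:** Output $F=F_1\cup\dots\cup F_s$.

**Theorem 3.3.** Suppose that some choice of labelings with total price $\Pi$ certifies all pairs. Then Algorithm B returns a set $F$ with $\operatorname{dist}_F(f_k,t_k)\le d'_k$ for all $k$, and
$$c(F)=O\big(s\,\tau^2\log(\tau\log n)\big)\,\Pi.$$
Its running time is polynomial in the size of its input.

*Proof.* The given labelings and their certifying paths form a feasible solution of value $\Pi$.

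To carry out Step 2, choose a root record with positive value. By (3.2), it extends downwards to a labeling all of whose records have positive value. Subtract the largest multiple of its incidence vector that keeps $p^i$ nonnegative. This preserves the homogeneous equations in (3.2) and makes another variable zero. Repeat until the total at the root is zero. The homogeneous equations force equal totals at all nodes, so nothing then remains. The number of labelings used is at most the number of variables.

By part 3 of Definition 3.2, the mean costs of $\mu_1,\dots,\mu_s$ sum to at most $\Pi$. The cost bound follows from Theorem 2.8, since $b=O(\tau)$ and $h,s=O(\log n)$.

Now fix a pair $k$. Call a record $R$ *bad for layer $j$* if $\Delta_{R,y_j}(u,v)<\operatorname{dist}_F(u,v)$ for some $u,v\in U(y_j,z_j)$. If a labeling of class $i_j$ uses such a record, its set $S$ satisfies
$$\operatorname{dist}_S(u,v)\le\Delta_{R,y_j}(u,v)<\operatorname{dist}_F(u,v)\le\operatorname{dist}_{F_{i_j}}(u,v).$$
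So $S$ beats $F_{i_j}$ on $(y_j,z_j)$. By Theorem 2.8, the bad records have total $p^{i_j}_{z_j}$-value at most $\varepsilon$.

By (3.3), the arcs with bad tags carry total flow at most $q\varepsilon\le2s/(2s+1)<1$. Hence some path in a path decomposition of the flow has no bad tag. Let its states be $(j,u_j,\lambda_j)$. Then $\operatorname{dist}_F(u_{j-1},u_j)\le\lambda_j-\lambda_{j-1}$ for each $j$. Summing gives $\operatorname{dist}_F(f_k,t_k)\le\lambda_q\le d'_k$. □

### 3.2 Records of distances and the main result

Fix a class $i$ and a set $\Gamma$. For $S\subseteq E$, consider the *inner matrix* $M_S[E_x;B_x]$ of a node $x$, and its *outer matrices* $M_S[E\setminus E_x;U(y,x)]$ for $y\in Y_i(x)\cup\{x\}$. Lemma 2.2 gives three rules.

**(R1)** The inner matrix of $x$ is computed from $S\cap E_x^0$ and the inner matrices of its children.

**(R2)** Let $x$ have parent $z$. The outer matrix for $(y,x)$ is computed from the outer matrix for its predecessor, the set $S\cap E_z^0$, and the inner matrix of the sibling $x'$ of $x$, if there is one. The outer matrix for the predecessor is available at $z$ by (3.1).

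**(R3)** The matrix $M_S[E;U(y,x)]$ is computed from the inner matrix of $x$ and the outer matrix for $(y,x)$.

In each rule the hypothesis of Lemma 2.2 follows from (T). We check (R2), where the parts are $E\setminus E_z$, $E_z^0$ and $E_{x'}$.

- An end of an edge of $E\setminus E_z$ lies in $B_z$ if it lies in $B_x$ or touches another part. If it lies in $B_y$ with $y\ne x$, then it lies in $U(y,z)$.
- All ends of edges of $E_z^0$ lie in $B_z$.
- An end of an edge of $E_{x'}$ lies in $B_{x'}$ if it lies in $U(y,x)$ or touches another part.

From now on, each application of a rule is followed by applying $\lceil\cdot\rceil_\Gamma$ to every entry of the result.

A record at $x$ lists a subset of $E_x^0$, a candidate inner matrix for each child, and candidate outer matrices for $x$. All entries lie in $\Gamma\cup\{\infty\}$. At the root, the outer matrix must have zero diagonal and all other entries $\infty$. The price of a record is the cost of its subset, and the set $S$ of a labeling is the union of its subsets. The estimates are computed by (R3).

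The map $\varphi_x$ returns the inner matrix of $x$ computed by (R1), together with the listed outer matrices of $x$. The map $\psi_x$, applied to a record of the parent, returns the listed inner matrix of $x$, together with the outer matrices of $x$ computed by (R2). By (3.1), the number of records at a node is at most
$$2^{b^2}(|\Gamma|+1)^{2b^2+4(g+1)b^2}=(|\Gamma|+1)^{O(\tau^2(\log n)^{1/s})}.\tag{3.4}$$

**Lemma 3.4.** These data form a record system. Each $S\subseteq E$ is the set of exactly one labeling, whose price is $c(S)$. If all lengths are integers and $\Gamma=\{0,1,\dots,D\}$, then each estimate of this labeling equals the corresponding distance under $S$ whenever that distance is at most $D$.

*Proof.* Once the subsets $S\cap E_x^0$ are fixed, the equations of a labeling determine the inner matrices from the leaves upwards. They then determine the outer matrices from the root downwards. This gives existence and uniqueness.

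The rules are monotone and all rounding is upwards. By induction in the same order, every computed entry is at least the true entry. This is part 4 of Definition 3.2.

In the integer case, the rounding fixes values up to $D$ and replaces larger values by $\infty$. A path of length at most $D$ in the digraph of Lemma 2.2 uses only arcs of length at most $D$. So the same induction shows that entries whose true value is at most $D$ are computed exactly. □

We can now prove the main result of the paper.

**Theorem 3.5.** Let all lengths and bounds be nonnegative integers. For every integer $s$ with $1\le s\le\log n$, a deterministic algorithm finds a feasible solution of the **SPIH** problem (1.1), directed or undirected, of cost
$$O\big(s^2\tau^2\log(\tau\log n)\big)\cdot\mathrm{OPT}$$
in time $(D+2)^{O(\tau^2(\log n)^{1/s})}\,|I|^{O(1)}$.

*Proof.* Use the record systems above with $\Gamma=\{0,\dots,D\}$ and $d'_k=d_k$. Let $S^*$ be optimal, and take its labeling in each class. The total price is $s\cdot\mathrm{OPT}$.

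For each pair $k$, Lemma 2.3 gives vertices $u_j\in B_{x_j}$ whose consecutive distances under $S^*$ sum to at most $d_k$. By Lemma 3.4 the corresponding estimates are exact, so these vertices give a certifying path in $\mathcal N_k$. The theorem follows from Theorem 3.3, Lemma 2.1 and (3.4). □

**Corollary 3.6.** Fix $\tau$ and $\gamma\in(0,1)$, and let all lengths and bounds be integers.

1. If $D\le n^{O(1)}$, the **SPIH** problem has a polynomial-time $O((\log\log n)^3)$-approximation.
2. If $D\le2^{(\log n)^{1-\gamma}}$, it has a polynomial-time $O(\log\log n)$-approximation.
3. If $D\le n^{O(1)}$, it has an $O(\log\log n)$-approximation running in time $2^{O((\log n)^{1+\gamma})}|I|^{O(1)}$.

The same statements hold for pairwise weighted spanners.

*Proof.* Take $s=\lceil\log\log n\rceil$ in part 1, so that $(\log n)^{1/s}\le2$. Take $s=\min\{\lceil1/\gamma\rceil,\lfloor\log n\rfloor\}$ in parts 2 and 3. For spanners, let $l$ be the given lengths and put $w_e=D+1$. □

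**Corollary 3.7.** Directed Steiner Forest on digraphs of treewidth $\tau$ has an $O(\tau^2\log(\tau\log n))$-approximation running in time $2^{O(\tau^4)}|I|^{O(1)}$.

*Proof.* Take $D=0$ and $s=2$, and use $\tau^2\sqrt{\log n}\le\tau^4+\log n$. □

## 4 The SPIH Problem with Rational Lengths

The running time in Theorem 3.5 depends on the numerical value of $D$. In this section we remove that dependence in two ways. The first allows a small violation of the bounds.

**Theorem 4.1.** Fix $\tau$. For rational data and rational $0<\eta\le1$, one can find in time polynomial in $|I|$ and $1/\eta$ a set $F$ with $c(F)=O((\log\log n)^3)\cdot\mathrm{OPT}$ and $\operatorname{dist}_F(f_k,t_k)\le(1+\eta)d_k$ for all $k$. Here OPT is the optimal value for the original bounds.

*Proof.* Let $L=\sum_ew_e$. We may assume that $L>0$. Let $\lambda_0$ be the least positive number among the $w_e$ and $l_e$. Put
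$$s=\lceil\log\log n\rceil,\qquad N=2h+2+2s,\qquad\xi=1+1/\lceil2N/\eta\rceil.$$
Then $\xi^N\le e^{\eta/2}\le1+\eta\le2$. Let $\Gamma$ consist of 0 and all numbers $\lambda_0\xi^j\le2L$ with $j=0,1,\dots$. Its size is polynomial in $|I|$ and $1/\eta$. By (3.4), so is the size of the record systems of Subsection 3.2. Put $d'_k=(1+\eta)d_k$.

Take the labelings of an optimal set $S^*$, and the vertices $u_j$ from the proof of Theorem 3.5. An inner matrix results from at most $h+1$ nested roundings, an outer matrix from at most $2h+1$, and an estimate from at most $2h+2$. Following the vertices $u_j$ through $\mathcal N_k$ adds at most $2s$ roundings.

Every finite true value involved is either 0 or lies in $[\lambda_0,L]$. Rounding fixes 0, and it multiplies a number in $[\lambda_0,2L/\xi]$ by at most $\xi$. By induction, a value obtained after $j\le N$ nested roundings is at most $\xi^j$ times the true value. So the path ends with a value at most $\xi^Nd_k\le d'_k$, and it certifies pair $k$. Apply Theorem 3.3 with $\Pi=s\cdot\mathrm{OPT}$. □

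The second way keeps the bounds exact. Its records store budgets instead of distances. We need the standard cost rounding for constrained shortest paths [15].

**Lemma 4.2.** Given a node $x$, a set $Z\subseteq E$ and a rational $\beta\ge0$, one can find in polynomial time a set $K\subseteq Z$ with $c(K)\le2b^2\beta$ such that $M_K[Z;B_x]\le M_S[Z;B_x]$ entrywise for every $S$ with $c(S\cap Z)\le\beta$.

*Proof.* If $\beta=0$, take all edges of $Z$ of cost zero. Otherwise give the improvement of $e$ the integer cost $\lfloor nc_e/\beta\rfloor$. For each $u,v\in B_x$, use dynamic programming to find a shortest walk from $u$ to $v$ in $Z$ that has fewer than $n$ edges and whose improvements have integer cost at most $n$, if such a walk exists. Every path whose improvements cost at most $\beta$ is a candidate. The improvements on the walk found cost at most $2\beta$. Let $K$ be their union over all pairs. □

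Let $K_x(\beta)$ be the union of the sets given by Lemma 4.2 for $Z=E_x$ and for $Z=E_x^0$. Then $c(K_x(\beta))\le4b^2\beta$.

**Theorem 4.3.** For rational data, a deterministic algorithm finds a feasible solution of (1.1) of cost $O(\tau^4\log n\,\log(\tau\log n))\cdot\mathrm{OPT}$ in time $2^{O(\tau)}|I|^{O(1)}$.

*Proof.* We may assume that some cost is positive. Let $c_0$ be the least positive cost. Take $s=1$, so that class 1 contains every link.

A *budget assignment* gives each node $x$ a number $\beta_x$. At the root this is 0 or a number $2^jc_0\le2c(E)$ with $j\ge0$ an integer. If $z$ is the parent of $x$, then $\beta_x\in\{\beta_z,\beta_z/2,\beta_z/4\}$.

A record at $x$ lists budgets, subject to these rules, for all ancestors of $x$ and all their children. There are at most $9^{h+1}|I|^{O(1)}=|I|^{O(1)}$ records. The map $\psi_x$ is the identity, and $\varphi_x$ restricts a record to the nodes listed at the parent. Thus the labelings are exactly the budget assignments.

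The price of a record at $x$ is $c(K_x(\beta_x))$, and the set of a labeling is $\bigcup_xK_x(\beta_x)$. For a record $R$, let $S_R$ be the union of the sets $K_z(\beta_z)$ over the nodes $z$ listed in $R$, and put $\Delta_{R,y}(u,v)=\operatorname{dist}_{S_R}(u,v)$. The set of any labeling that uses $R$ contains $S_R$, so this is a record system.

Let $\Gamma$ consist of 0, all finite estimates, and all sums of two of them. Since $q\le2$, no value is changed by rounding on a path from the source of $\mathcal N_k$. Put $d'_k=d_k$.

Let $S^*$ be optimal. From the root downwards, let $\beta_x$ be the least allowed value that is at least $c(S^*\cap E_x)$. Such a value exists at the root, and below the root the budget of the parent always qualifies. The root budget is at most $2\,\mathrm{OPT}$, and $\beta_x\le2c(S^*\cap E_x)+\beta_z/4$ when $z$ is the parent of $x$. Each node has at most two children, so
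$$\sum_x\beta_x\le2(h+1)\,\mathrm{OPT}+\frac12\sum_x\beta_x.$$
Hence this labeling has price at most $16b^2(h+1)\,\mathrm{OPT}$.

Let $R$ be its record at $x$. Partition $E$ into the sets $E_z^0$, where $z$ is an ancestor of $x$, and the sets $E_z$, where $z$ is any other node listed in $R$. By Lemma 4.2, within each part the distances between vertices of $B_z$ under $S_R$ are at most those under $S^*$. By (T), Lemma 2.2 applies to this partition with $U=U(y,x)$. It gives $\Delta_{R,y}(u,v)\le\operatorname{dist}_{S^*}(u,v)$. By Lemma 2.3 the labeling certifies all pairs, and Theorem 3.3 completes the proof. □

## 5 An Example for the Path Relaxation

The usual relaxation for spanner and Steiner problems buys a fractional capacity on each edge. It requires each pair separately to route one unit of flow on paths within its bound (see, for example, [10, 11]). The following example shows that no algorithm analyzed against this relaxation can achieve the ratio of Corollary 3.7.

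**Proposition 5.1.** For Directed Steiner Forest on digraphs of treewidth at most 5, the path relaxation has integrality gap $\Omega(\log n/\log\log n)$.

*Proof.* Let $m\ge2$. Take a directed path with $m^m$ arcs of cost 1, in which consecutive ones are separated by an arc of cost 0. Call each arc of cost 1 a *block* of height 0. For $j=1,\dots,m$, group the blocks of height $j-1$ consecutively, $m$ at a time, into blocks of height $j$.

For each block $X$ of positive height, add a pair of new vertices $(f_X,t_X)$. Add arcs of cost 0 from $f_X$ to the first vertex of each child of $X$, and from the last vertex of each child to $t_X$. The number of vertices lies between $2m^m$ and $4m^m$.

To bound the treewidth, list in order the first and last vertices of the children of $X$. Make a path of bags, each containing two consecutive vertices of this list together with $f_X$, $t_X$ and the two ends of $X$. Attach the decomposition of each child to the bag made for its two ends. Every bag has at most six vertices.

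Give capacity $1/m$ to the arcs of cost 1 and capacity 1 to the others. Each pair can send $1/m$ through each child of its block, so the relaxation has value at most $m^{m-1}$.

Every path from $f_X$ to $t_X$ contains a whole child of $X$. By induction on $j$, a feasible solution therefore omits at most a fraction $(1-1/m)^j$ of the arcs of cost 1 in any block of height $j$. Its cost is at least $(1-1/e)m^m$. The gap is $\Omega(m)=\Omega(\log n/\log\log n)$. □

## 6 Conclusions

On networks of fixed treewidth, with integer lengths and polynomially bounded distance bounds, the **SPIH** problem can be approximated within $O((\log\log n)^3)$ in polynomial time without violating any bound. For constant bounds, as in the hard instances of [22], the ratio is $O(\log\log n)$. The results also apply to pairwise weighted spanners and Directed Steiner Forest on these networks.

We do not prove that our ratios are optimal, and three questions seem natural for fixed treewidth. The first is whether ratio $O(\log\log n)$ is possible in polynomial time for all polynomially bounded integer data. The second is whether ratio $o(\log n)$ is possible in polynomial time for lengths given in binary and exact bounds, which Theorem 4.3 does not reach. The third is whether a constant ratio is possible when $D$ is constant, and in particular for Directed Steiner Forest.
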